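\documentclass[a4paper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\dy}{\,\mathrm{d}\mathbf{y}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}
\title{Information Loss in a Gaussian Line Network:\\ A Short Proof of the Cone Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subramanian, Vellambi and Land bounded the information that survives a cascade of Additive White Gaussian Noise links, when all nodes use codes of one rate and one block length and every codeword obeys a power constraint. Their bound is expressed through Shannon's cone function. A short, self-contained proof of it is given here. The geometric analysis is replaced by one pointwise inequality between Gaussian densities, which integrates to exactly the required constant. Neither Voronoi partitions nor strong data-processing inequalities are used.
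\end{abstract}

\section{Introduction}\label{sec:intro}
A message relayed over many noisy links with a fixed block length is gradually forgotten. Niesen \emph{et al.}~\cite{Niesen07} studied this effect for discrete memoryless links, and Subramanian~\cite{Sub12} for Additive White Gaussian Noise (AWGN) links. For AWGN links with a power constraint on each codeword, Subramanian, Vellambi and Land~\cite{SVL13} then obtained a non-asymptotic bound by a geometric analysis of codes and decision regions. Polyanskiy and Wu~\cite[Sec.~1.2]{PW16} later showed that a sharper bound follows from the theory of contraction coefficients. Theirs is the simplest earlier route to the theorem of~\cite{SVL13} that we know of.

This paper proves that theorem, with the same hypotheses and the same constant, from first principles. There are two steps:
\begin{enumerate}
\item If the output densities of every link have a common part of mass $\delta$, then each link erases its input with probability $\delta$. This step is classical.
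\item The common part has at least the mass claimed in~\cite{SVL13}. We show this by comparing all the densities with one radial function, whose integral then cancels. This argument is our contribution.
\end{enumerate}

Sections~\ref{sec:defs} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:analysis} contains the theorem and its complete proof. Section~\ref{sec:discussion} compares the proof with the earlier ones and records the origins of its ingredients. The Appendix, on which the theorem does not depend, recovers the sharper bound of~\cite{PW16} for this model by the same elementary means.

\section{Notations and Definitions}\label{sec:defs}
Entropy $H$ and mutual information $\MI$ are measured in bits. We write
\[
\varphi(\by)=(2\pi)^{-N/2}e^{-\|\by\|^2/2}
\]
for the standard Gaussian density on $\RR^N$, and $\Omega_0$ for the solid angle of the whole space. The formula for the cone function in~\cite{SVL13} presupposes $N\ge2$, and we assume this throughout.

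\begin{define}[\cite{Shannon59,SVL13}]
Let $\be$ be a unit vector and let $\mathbf{Z}$ have density $\varphi$. Then $\QQ(x,N,\gamma)$ is the probability that $\sqrt{N\gamma}\,\be+\mathbf{Z}$ falls outside the circular cone with apex $\mathbf{0}$, axis $\be$ and solid angle $x$.
\end{define}

Given $P_0\ge0$, $\sigma_0>0$ and an integer $M\ge2$, put
\[
\rho\triangleq\frac{\sqrt{NP_0}}{\sigma_0},\qquad
\delta_M\triangleq M\,\QQ\Big(\frac{M-1}{M}\Omega_0,N,\frac{P_0}{\sigma_0^2}\Big).
\]
The outside of the cone that defines $\delta_M$ is, up to its boundary, the opposite cone of solid angle $\Omega_0/M$. It has the form
\[
K(\be)\triangleq\{\by:\langle\by,\be\rangle\le -s\|\by\|\},
\]
where $s$ depends only on $M$ and $N$. Since $M\ge2$, this cone lies in a half-space, so $s\ge0$. In this notation,
\begin{equation}\label{eq:delta}
\delta_M=M\int_{K(\be)}\varphi(\by-\rho\be)\dy
\end{equation}
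for every unit vector $\be$.

\section{Network Model}\label{sec:model}
The model is that of~\cite{SVL13}. Nodes $0,1,\ldots,n$ share a block length $N$ and a rate $R>0$ for which $M=2^{NR}$ is an integer. Node $0$ holds a message $\hat W_0=W\in\{1,\ldots,M\}$ with an arbitrary distribution.

Link $i$, for $1\le i\le n$, uses codewords $\bc_{i,1},\ldots,\bc_{i,M}\in\RR^N$ with $\|\bc_{i,j}\|^2\le NP_0$. When $\hat W_{i-1}=j$, Node $i$ receives
\[
\mathbf{Y}_i=\bc_{i,j}+\sigma_i\mathbf{Z}_i,\qquad \sigma_i\ge\sigma_0 .
\]
The noise vectors $\mathbf{Z}_i$ have density $\varphi$ and are independent of each other and of $W$. Node $i$ then applies an arbitrary measurable decision rule to $\mathbf{Y}_i$ to obtain $\hat W_i\in\{1,\ldots,M\}$. We denote the density of $\mathbf{Y}_i/\sigma_i$ given $\hat W_{i-1}=j$ by
\begin{equation}\label{eq:density}
p_{i,j}(\by)\triangleq\varphi(\by-\bc_{i,j}/\sigma_i).
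\end{equation}

\section{The main result and analysis}\label{sec:analysis}
Since $H(W)\le NR$, the following statement contains Theorem~1 of~\cite{SVL13}.

\begin{thm}\label{thm:main}
For all codes and decision rules allowed in Section~\ref{sec:model},
\[
\MI(W;\hat W_n)\le H(W)\Big[1-M\QQ\Big(\tfrac{M-1}{M}\Omega_0,N,\tfrac{P_0}{\sigma_0^2}\Big)\Big]^n .
\]
\end{thm}

The first lemma reduces the problem to a single link.

\begin{lem}\label{lem:erase}
If $\int\min_j p_{i,j}\ge\delta>0$ for every link $i$, then $\MI(W;\hat W_n)\le(1-\delta)^nH(W)$.
\end{lem}
\begin{proof}
Let $q_i$ be $\min_jp_{i,j}$ normalized to a probability density. Then $p_{i,j}\ge\delta q_i$, so
\[
p_{i,j}=\delta q_i+(1-\delta)r_{i,j}
\]
for some probability densities $r_{i,j}$. We may therefore run the network with independent coins $\bB=(B_1,\ldots,B_n)$, independent of $W$, with $\Pr[B_i=1]=\delta$. On input $j$, link $i$ draws its output from $q_i$ if $B_i=1$ and from $r_{i,j}$ otherwise. Given any nonzero value of $\bB$, some link ignores its input, so $\hat W_n$ is independent of $W$. Hence
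\begin{align*}
\MI(W;\hat W_n)&\le\MI(W;\hat W_n,\bB)=\MI(W;\hat W_n\mid\bB)\\
&\le\Pr[\bB=\mathbf{0}]\,H(W)=(1-\delta)^nH(W).\qedhere
\end{align*}
\end{proof}

The second lemma bounds the common part of the densities.

\begin{lem}\label{lem:overlap}
If $M\ge2$ and $\bx_1,\ldots,\bx_M\in\RR^N$ have norm at most $\rho$, then
\[
\int_{\RR^N}\min_j\varphi(\by-\bx_j)\dy\ge\delta_M .
\]
\end{lem}
\begin{proof}
Write $\bx_j=\|\bx_j\|\be_j$ with $\be_j$ a unit vector, and let $K_j=K(\be_j)$. We compare the two functions
\begin{align*}
f_j(\by)&\triangleq\varphi(\by)\,e^{\rho\langle\by,\be_j\rangle-\rho^2/2}=\varphi(\by-\rho\be_j),\\
h(\by)&\triangleq\varphi(\by)\,e^{-\rho s\|\by\|-\rho^2/2}.
\end{align*}
By the definition of $K_j$, we have $f_j\le h$ on $K_j$ and $f_j\ge h$ outside it. Since $\|\bx_j\|\le\rho$ and $s\ge0$,
\[
\langle\by,\bx_j\rangle\ge\rho\min\{\langle\by,\be_j\rangle,-s\|\by\|\},
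\]
and therefore
\begin{align}
\varphi(\by-\bx_j)&=\varphi(\by)\,e^{\langle\by,\bx_j\rangle-\|\bx_j\|^2/2}\nonumber\\
&\ge\min\{f_j,h\}=h-(h-f_j)\mathbf{1}_{K_j}.\label{eq:one}
\end{align}
The subtracted terms are nonnegative, so subtracting all of them gives
\begin{equation}\label{eq:key}
\min_j\varphi(\by-\bx_j)\ge h-\sum_{j=1}^M(h-f_j)\mathbf{1}_{K_j}.
\end{equation}
Now integrate. The function $h$ is integrable and radial, so each $K_j$ carries exactly the fraction $1/M$ of its integral, and the terms in $h$ cancel. What remains is $\sum_j\int_{K_j}f_j$, which equals $\delta_M$ by~\eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The centers of the densities~\eqref{eq:density} have norm at most $\sqrt{NP_0}/\sigma_i\le\rho$. By Lemma~\ref{lem:overlap}, we can apply Lemma~\ref{lem:erase} with $\delta=\delta_M$.
\end{proof}

\section{Discussion}\label{sec:discussion}
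The inequality in Lemma~\ref{lem:overlap} is the one reached in~\cite{SVL13}, and only its proof is new. There, the extremal decision rule is identified as a farthest-point Voronoi partition, and the codewords are moved to the power sphere one at a time. The cells are then shown to be pyramids and are compared with circular cones. Finally, the convexity of $\QQ$ in the solid angle and its monotonicity in the signal-to-noise ratio are invoked. Here, \eqref{eq:one} deals with short codewords and unequal noise levels at once, and \eqref{eq:key} replaces all the other steps. No partition is needed because \eqref{eq:key} holds however the cones $K_j$ overlap.

The argument of Polyanskiy and Wu~\cite[Sec.~1.2]{PW16} gives the factor $1-\delta_2$ per link, where $\delta_2=2\Pr[Z>\rho]$ for a standard normal $Z$. It is brief because it draws on three general results:
\begin{enumerate}
\item mutual information contracts at least by the contraction coefficient of relative entropy~\cite[App.~B]{PW16};
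\item that coefficient is at most the one for total variation~\cite[Prop.~II.4.10]{CKZ98};
\item the latter is determined by pairs of inputs (Dobrushin's characterization).
\end{enumerate}
To pass from their bound to Theorem~\ref{thm:main}, one also needs $\delta_M\le\delta_2$. They infer this from the analysis in~\cite{SVL13}, and it can alternatively be deduced from Shannon's convexity result for $\QQ$. The proof in Section~\ref{sec:analysis} needs neither the three general results nor this comparison. Its only information-theoretic tool is the chain rule.

The bound of~\cite{PW16} is numerically the better one, but it too can be had without contraction coefficients, as the Appendix shows. The comparison $\delta_M\le\delta_2$ is itself the special case of Lemma~\ref{lem:overlap} in which $\{\bx_1,\ldots,\bx_M\}=\{\rho\be,-\rho\be\}$.

The separate ingredients of our proof have precedents. Lemma~\ref{lem:erase} is Doeblin's minorization argument in its erasure form (see~\cite{Raginsky16,MS23}), and its matrix form is used in~\cite{Niesen07,SVL13}. The step from \eqref{eq:one} to \eqref{eq:key} is the threshold inequality that Lai and Robbins~\cite{LR76} used for extremes of dependent random variables. Polyanskiy~\cite[Sec.~VI-F]{Polyanskiy13} obtained Shannon's cone-packing bound on the error probability from a rotation-invariant auxiliary distribution. For that problem, Taricco~\cite{Taricco26} uses a density proportional to $\varphi(\by)e^{c\|\by\|}$ with $c>0$, which handles the codewords of norm at least $c$ exactly. Our $h$ has the same form with $c=-\rho s\le0$, and this sign is what makes \eqref{eq:one} valid on the whole ball.

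\appendix[The sharper bound, one bit at a time]
If the message is treated bit by bit, only two codewords have to be compared on each link. Doeblin's classical coupling of two copies of a chain then gives the following.

\begin{prop}[bound due to~\cite{PW16}]
In the model of Section~\ref{sec:model}, $\MI(W;\hat W_n)\le(1-\delta_2)^nH(W)$.
\end{prop}
\begin{proof}
Let $U_1,\ldots,U_k$ be the binary digits of $W$. The chain rule gives
\begin{align*}
\MI(W;\hat W_n)&=\textstyle\sum_l\MI(U_l;\hat W_n\mid U_1,\ldots,U_{l-1}),\\
H(W)&=\textstyle\sum_lH(U_l\mid U_1,\ldots,U_{l-1}).
\end{align*}
Conditioning on earlier digits changes only the distribution of $W$, which is arbitrary. So it suffices to show $\MI(U;\hat W_n)\le(1-\delta_2)^nH(U)$ when $U$ is a $\{0,1\}$-valued function of $W$ that takes both values with positive probability.

Independently of $U$, run two copies of the network, started from the distributions of $W$ given $U=0$ and given $U=1$. Whenever the copies hold the same message, give them the same link output. Otherwise, Lemma~\ref{lem:overlap} for two points shows that their output densities have a common part of mass $\delta_2$. Splitting the densities as in Lemma~\ref{lem:erase}, we can give the copies the same output with probability at least $\delta_2$.

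The final messages $V_0,V_1$ of the two copies thus differ with probability at most $(1-\delta_2)^n$. The pair $(U,V_U)$ is distributed as $(U,\hat W_n)$, and $U$ is independent of $(V_0,V_1)$. Hence
\begin{align*}
\MI(U;\hat W_n)&\le\MI(U;V_U\mid V_0,V_1)\\
&=\Pr[V_0\ne V_1]\,H(U)\le(1-\delta_2)^nH(U).\qedhere
\end{align*}
\end{proof}

\end{document}
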